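# Beyond Lower Semicontinuity: The Limits of the Dual Representation of Quasiconvex Conditional Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frittelli and Maggis gave a dual representation of monotone, regular, lower semicontinuous quasiconvex conditional maps on lattices of random variables. For real valued maps, lower semicontinuity can be replaced by even quasiconvexity, which is also necessary, or by continuity from above. We prove that both replacements remain valid in the conditional case on Banach ideals between $L^\infty$ and $L^1$. Neither is valid on general lattices when the conditioning $\sigma$-algebra is not purely atomic and some uniform random variable is independent of it. In that situation, continuity from above suffices on the Lorentz space $L^{p,q}$, $1<p<\infty$, exactly when $q\ge1$. For simple random variables on $[0,1]^{\omega_1}$, conditioned on one coordinate, even quasiconvexity suffices exactly when every union of $\aleph_1$ Lebesgue null sets is null. This last question is therefore undecidable in ZFC.

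**Keywords:** evenly quasiconvex functions, conditional maps, dual representation, Egorov property, Lorentz spaces.

## 1 Quasiconvex functions

A subset $C$ of a locally convex space $E$ is *evenly convex* [Fe52] if for each $x\notin C$ there is $x'\in E'$ with $x'(\xi)<x'(x)$ for all $\xi\in C$. Closed convex sets and open convex sets are examples. A function is *evenly quasiconvex* if its lower level sets are evenly convex. This is the exact hypothesis of quasiconvex duality.

**Proposition 1** ([PV90], [Vo98]). *A function $f:E\to\overline{\mathbb R}$ is evenly quasiconvex if and only if*
$$f(x)=\sup_{x'\in E'}\ \inf\{f(\xi)\mid x'(\xi)\ge x'(x)\}\qquad\text{for all }x\in E.$$

Cerreia-Vioglio, Maccheroni, Marinacci and Montrucchio built a complete duality for monotone functions on this notion [CM11a]. For risk measures they used an order continuity condition, which for increasing maps is continuity from above, to obtain countably additive scenarios [CM11b].

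The real valued theory thus offers three hypotheses: lower semicontinuity, even quasiconvexity and continuity from above.

## 2 Conditional quasiconvex maps

Let $(\Omega,\mathcal F,P)$ be a probability space and $\mathcal G\subseteq\mathcal F$. Frittelli and Maggis [FM10], [FM11] carried the first hypothesis over to maps $\pi:L\to L^0(\mathcal G)$ on a lattice $L$ of random variables. If $\pi$ is monotone, regular, quasiconvex and weakly lower semicontinuous, then
$$\pi(X)=\operatorname*{ess\,sup}_{Q\in L^c\cap\mathcal P}K(X,Q),\qquad K(X,Q):=\operatorname*{ess\,inf}_{\xi\in L}\{\pi(\xi)\mid E_Q[\xi|\mathcal G]\ge_Q E_Q[X|\mathcal G]\}.\tag{1}$$
Here $L^c$ is the order continuous dual and $\mathcal P$ is the set of probability densities. The journal version also treats weak upper semicontinuity.

No norm or completeness is required of $L$. The proof applies Proposition 1 to the scalar maps
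$$\pi_B(X):=\operatorname*{ess\,sup}_{\omega\in B}\pi(X)(\omega),\qquad B\in\mathcal G,$$
and passes to the limit along finite partitions.

**The problem.** Does (1) hold as soon as every $\pi_B$ has its real valued representation? Does it hold for maps that are continuous from above?

We show that both answers are positive on the usual Banach spaces and negative in the generality of [FM10]. The two failures have different causes. Even quasiconvexity can fail to suffice when countably many positions cannot be pasted together. Continuity from above can fail to suffice when the space is not locally convex.

The closest earlier results are in [FM14a] and [FM14b], which represent evenly quasiconvex maps on the $L^0$-modules of [FKV09]. There, even convexity is defined through a *conditional* strict separation. We assume only the ordinary one, and the issue is whether it implies the conditional one.

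In another direction, Gao, Leung and Xanthos [GLX19] showed that the Fatou property cannot replace lower semicontinuity on certain Orlicz spaces. That obstruction is already present when $\mathcal G$ is trivial. The obstructions below are created by the conditioning.

## 3 Setting

**Notations.** Relations between random variables or events hold almost surely. All $\sigma$-algebras contain the null sets, and "countably generated" is meant modulo null sets. We write $\mathcal G_+$ for the events of $\mathcal G$ with positive probability, and
$$\langle Z,X\rangle:=E[ZX|\mathcal G].$$
A *partition* is a countable partition into events of $\mathcal G$. Two events *meet* if their intersection has positive probability.

**Standing assumptions on the spaces.** The space $L$ is *admissible*: it is a vector sublattice of $L^1(\mathcal F)$, it contains the constants, and $X1_E\in L$ whenever $X\in L$ and $E\in\mathcal F$. Then
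$$L^c=\{Z\mid ZX\in L^1\text{ for all }X\in L\},\qquad L^\infty\subseteq L^c\subseteq L^1,$$
and the standing assumptions of [FM10] are satisfied. We call $L$ an *ideal* if it is also solid, and a *Banach ideal* if it is moreover complete for a lattice norm.

**Examples.** The $L^p$, Orlicz and Morse spaces listed in [FM10] are Banach ideals. For $1<p<\infty$, the Lorentz space $L^{p,q}$ is a Banach ideal when $1\le q\le\infty$ and a quasi-Banach ideal when $0<q<1$. The space $\mathcal S$ of simple random variables is admissible, and $\mathcal S^c=L^1$.

**Conditions on $\pi$.** A *conditional map* is a map $\pi:L\to L^0(\mathcal G)$ with the following three properties.

- **(MON)** $X\le Y$ implies $\pi(X)\le\pi(Y)$.
- **(QCO)** $\pi(\Lambda X+(1-\Lambda)Y)\le\pi(X)\vee\pi(Y)$ for $\mathcal G$-measurable $0\le\Lambda\le1$, whenever the mixture belongs to $L$.
- **(REG)** $\pi(X1_B+Y1_{B^c})=\pi(X)1_B+\pi(Y)1_{B^c}$ for $B\in\mathcal G$.

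Let $H(X)$ denote the essential supremum in (1). We compare three further conditions.

- **(EVQ)** For each $B\in\mathcal G_+$, the map $\pi_B$ is evenly quasiconvex for $\sigma(L,L^c)$.
- **(CFA)** $X_n\downarrow X$ in $L$ implies $\pi(X_n)\downarrow\pi(X)$.
- **(REP)** $\pi(X)=H(X)$ for every $X\in L$.

The lower semicontinuity assumed in [FM10] makes the sets $\{\pi_B\le c\}$ closed and convex, so it implies (EVQ).

If $Z=dQ/dP$, the constraint in (1) reads $\langle Z,\xi-X\rangle\ge0$. Pasting $\xi$ with $X$ and using (REG) gives
$$K(X,Q)\le\pi(\xi)\quad\text{on }\{\langle Z,\xi-X\rangle\ge0\},\qquad\xi\in L.\tag{2}$$
In particular $H\le\pi$.

## 4 The results

### 4.1 Evenly quasiconvex maps

Consider the following pasting property of $L$.

- **(PAS)** For every partition $(B_n)$ and all $\xi_n\in L$, there are numbers $t_n\in(0,1]$ with $\sum_nt_n\xi_n1_{B_n}\in L$.

By completeness, every Banach or quasi-Banach ideal satisfies (PAS).

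**Theorem 2.** *For conditional maps on any admissible $L$, (REP) implies (EVQ). The converse holds if $L$ satisfies (PAS), or if $\mathcal G$ is purely atomic.*

On all the spaces listed in [FM10], this identifies exactly the conditional maps that satisfy (1). Unlike the theorem of [FM10], it does not extend to all lattices.

**Theorem 3.** *Suppose that $\mathcal G$ is atomless on some $\Omega_0\in\mathcal G_+$, and that a uniform random variable is independent of $\mathcal G$. Then there are an ideal $L$ and a $\{0,1\}$-valued conditional map $\pi$ on $L$ such that $\{\xi\mid\pi(\xi)\le Y\}$ is evenly convex for every $\mathcal G$-measurable $Y$, while*
$$\pi(0)=1_{\Omega_0},\qquad H(0)=0.$$
*In particular (EVQ) holds and (REP) fails.*

This applies on $[0,1]^2$ with $\mathcal G$ generated by the first coordinate, but the ideal is built for the purpose. On the space $\mathcal S$, a standard domain in decision theory, the answer is governed by an uncountable form of Egorov's theorem.

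- **(EG)** For every $D\in\mathcal G_+$ and every family of $\aleph_1$ partitions of $D$, some $B\in\mathcal G_+$ with $B\subseteq D$ meets only finitely many cells of each partition.

Property (EG) says that the weak distributivity number of the measure algebra of $\mathcal G$ exceeds $\aleph_1$. That number is computed in [Fr08, 524M]. We use the result in this form:

> (EG) holds if and only if either $\mathcal G$ is purely atomic, or $\mathcal G$ is countably generated and every union of $\aleph_1$ Lebesgue null sets is null.

**Theorem 4.** *Let $L=\mathcal S$.*

*(i) If $\mathcal G$ satisfies (EG), or if $\mathcal F$ is countably generated, then (EVQ) implies (REP) for every conditional map.*

*(ii) Suppose that (EG) fails, and that there are $\aleph_1$ independent uniform random variables, jointly independent of $\mathcal G$. Then some $\{0,1\}$-valued conditional map satisfies (EVQ) but not (REP).*

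**Corollary 5.** *Let $\Omega=[0,1]^{\omega_1}$ carry the product Lebesgue measure, and let $\mathcal G$ be generated by one coordinate. Then (EVQ) implies (REP) for all conditional maps on $\mathcal S$ if and only if every union of $\aleph_1$ Lebesgue null sets is null.*

The implication is therefore false under the continuum hypothesis, and true under Martin's axiom with $2^{\aleph_0}>\aleph_1$ [MS70]. If ZFC is consistent, it does not decide the question. The space in Corollary 5 describes one observed aggregate shock and uncountably many idiosyncratic ones.

### 4.2 Maps that are continuous from above

Here the relevant property of the space is different.

- **(LOC)** If $Z\ge0$ and $\langle Z,|X|\rangle<\infty$ for every $X\in L$, then each $D\in\mathcal G_+$ contains some $B\in\mathcal G_+$ with $Z1_B\in L^c$.

**Theorem 6.** *Let $L$ be an ideal. Then (CFA) implies (REP) for all conditional maps on $L$ if and only if (LOC) holds. This is the case if $L$ is a Banach ideal, or if $\mathcal G$ is purely atomic.*

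**Theorem 7.** *Assume the hypotheses of Theorem 3, and let $1<p<\infty$ and $0<q\le\infty$. Then (CFA) implies (REP) for all conditional maps on $L^{p,q}$ if and only if $q\ge1$. For $q<1$ there is a probability $Q_0\sim P$ such that $\pi=E_{Q_0}[\,\cdot\,|\mathcal G]$ is finite on $L^{p,q}$, while $H(X)=-\infty$ on $\Omega_0$ for every $X$.*

Theorems 2, 3, 6 and 7 determine when the real valued theory transfers without further assumptions on the space.

**Corollary 8.** *Suppose that a uniform random variable is independent of $\mathcal G$. The following are equivalent:*

1. *$\mathcal G$ is purely atomic.*
2. *(EVQ) implies (REP) for conditional maps on every admissible lattice.*
3. *(CFA) implies (REP) for conditional maps on every ideal.*

## 5 Preliminary results

The first lemma describes a duality gap. Part (d) uses a classical property of evenly convex sets: the open segment from a point of the set to a point of its closure stays in the set.

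**Lemma 9.** *Suppose that $H(X)\ne\pi(X)$. Then there are $c\in\mathbb R$, $D\in\mathcal G_+$ and $\eta\in L$, with $\pi(X+\eta)<c<\pi(X)$ on $D$, for which the following holds. Put*
$$\mathcal A:=\{\xi\in L\mid\pi(X+\xi)\le c\text{ on }D\},\qquad\mathcal N:=\{Z\in L^c\mid\langle Z,\xi\rangle\le0\ \text{ for all }\xi\in\mathcal A\}.$$

*(a) For every $Z\in L^c_+$ there are a partition $(B_n)$ of $D$ and $\xi_n\in L$ such that $\pi(X+\xi_n)<c$ on $D$ and $\langle Z,\xi_n\rangle\ge0$ on $B_n$.*

*(b) $\mathcal N\subseteq L^c_+$, and $\sup_{\zeta\in\mathcal A}E[Z\zeta]\ge E[\langle Z,\xi\rangle^+]$ for all $Z\in L^c$ and $\xi\in\mathcal A$.*

*If $\pi$ satisfies (EVQ), then in addition:*

*(c) For every $B\in\mathcal G_+$ with $B\subseteq D$, there is $Z\in\mathcal N$ vanishing off $B$ such that $E[Z\xi]<0$ for all $\xi\in\mathcal A$.*

*(d) $t\xi\in\mathcal A$ for all $\xi\in\mathcal A$ and $t\in(0,1]$.*

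**Proof.** Choose $c$ and $D$ with $H(X)<c<\pi(X)$ on $D$. Since $K(X,P)<c$ on $D$, we may shrink $D$ so that $\eta$ exists. By (REG), any countable pasting of elements of $\mathcal A$ along a partition belongs to $\mathcal A$, provided it belongs to $L$.

(a) The case $Z=0$ is trivial. Otherwise let $Q$ have density $Z/E[Z]$. Since $K(X,Q)<c$ on $D$, there are $\zeta_n\in L$ with $\langle Z,\zeta_n\rangle\ge0$ and $\inf_n\pi(X+\zeta_n)<c$ on $D$. Let $B_n$ be the part of $D$ where $n$ is the first index with $\pi(X+\zeta_n)<c$. Set $\xi_n=\zeta_n1_{B_n}+\eta1_{B_n^c}$.

(b) We may assume that the supremum is finite, as it is when $Z\in\mathcal N$. The set $\mathcal A$ is stable under subtraction of positive elements and under changes off $D$. Hence $Z\ge0$, and $Z=0$ off $D$.

Take $B_n,\xi_n$ from (a) and put $S=\{\langle Z,\xi\rangle>0\}$. Let $\zeta\in\mathcal A$ equal $\xi$ on $S$, equal $\xi_n$ on $B_n\setminus S$ for $n\le m$, and equal $\eta$ elsewhere. Then
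$$E[Z\zeta]\ge E[\langle Z,\xi\rangle^+]-\sum_{n>m}E[Z|\eta|1_{B_n}].$$
Let $m\to\infty$.

(c) The evenly convex set $\{\xi\mid\pi_B(X+\xi)\le c\}$ contains $\mathcal A$ and does not contain $0$. So some $Z\in L^c$ has $E[Z\xi]<0$ throughout this set. The set is stable under changes off $B$, so $Z=0$ off $B$. By (b), $Z\in\mathcal N$.

(d) Suppose that $t<1$ and $t\xi\notin\mathcal A$. There is $Z\in L^c$ with $E[Z\zeta]<tE[Z\xi]$ for all $\zeta\in\mathcal A$. Taking $\zeta=\xi$ gives $E[Z\xi]<0$. Hence $\sup_{\zeta\in\mathcal A}E[Z\zeta]<0$, contrary to (b). ∎

The second lemma produces the counterexamples for (EVQ). A position is accepted where it passes all tests in a family $\mathcal C$, and passes at least one test of a subfamily $\mathcal T$ strictly.

**Lemma 10.** *Let $\Omega_0\in\mathcal G_+$ and $\emptyset\ne\mathcal T\subseteq\mathcal C\subseteq L^c_+$. Define*
$$S(\xi):=\Big\{\operatorname*{ess\,sup}_{f\in\mathcal C}\langle f,\xi\rangle\le0\Big\}\cap\Big\{\operatorname*{ess\,inf}_{f\in\mathcal T}\langle f,\xi\rangle<0\Big\},\qquad\pi(\xi):=1_{\Omega_0\setminus S(\xi)}.$$
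*Then $\pi$ is a conditional map and $\pi(0)=1_{\Omega_0}$.*

*(a) Suppose that for each $B\in\mathcal G_+$ with $B\subseteq\Omega_0$ there are countably many $f_j\in\mathcal T$ and numbers $c_j>0$, with $\sum_jc_jf_j\in L^c$, such that no $\xi\in L$ satisfies*
$$B\subseteq S(\xi)\quad\text{and}\quad\langle f_j,\xi\rangle=0\text{ on }B\text{ for all }j.\tag{3}$$
*Then $\{\pi\le Y\}$ is evenly convex for every $\mathcal G$-measurable $Y$, and (EVQ) holds.*

*(b) Suppose that for each $Z\in L^c_+$, countably many of the events $S(\xi)\cap\{\langle Z,\xi\rangle\ge0\}$, $\xi\in L$, cover $\Omega_0$. Then $H(0)=0$.*

**Proof.** (MON), (REG) and the value at $0$ are immediate. Let $\zeta=\Lambda\xi+(1-\Lambda)\xi'$. On $S(\xi)\cap S(\xi')$ we have, for $f\in\mathcal C$,
$$\langle f,\zeta\rangle\le\min\{\Lambda\langle f,\xi\rangle,\,(1-\Lambda)\langle f,\xi'\rangle\}\le0.$$
At least one of $\Lambda$ and $1-\Lambda$ is positive, so $S(\xi)\cap S(\xi')\subseteq S(\zeta)$. This is (QCO).

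(a) Each nonempty level set in question has the form $\mathcal M=\{\xi\mid D\subseteq S(\xi)\}$ with $D\in\mathcal G$, $D\subseteq\Omega_0$. Let $X\notin\mathcal M$.

Suppose first that $\langle f,X\rangle>0$ on some $B\in\mathcal G_+$, $B\subseteq D$, for some $f\in\mathcal C$. Then $E[f1_B\xi]\le0<E[f1_BX]$ for all $\xi\in\mathcal M$.

Otherwise there is $B\in\mathcal G_+$, $B\subseteq D$, on which $\langle f,X\rangle=0$ for every $f\in\mathcal T$. Take the corresponding $f_j,c_j$ and put $Z=1_B\sum_jc_jf_j$, so that $E[ZX]=0$. For $\xi\in\mathcal M$, all the $\langle f_j,\xi\rangle$ are nonpositive on $B$. They do not all vanish there, since (3) is excluded. Thus $E[Z\xi]<0$.

(b) By (2), $K(0,Q)=0$ for every $Q$. ∎

## 6 On the proofs of the Theorems

### 6.1 Proof of Theorem 2

Assume (REP), and let $\pi_B(X)>c$. Some $Q$, with density $Z$, satisfies $K(X,Q)>c$ on an event $B'\in\mathcal G_+$ contained in $B$. If $\pi_B(\xi)\le c$, then (2) forces $\langle Z,\xi-X\rangle<0$ on $B'$. Hence $E[Z1_{B'}\xi]<E[Z1_{B'}X]$, which proves (EVQ).

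Conversely, assume that (EVQ) holds and (REP) fails, and use the notation of Lemma 9.

Suppose that (PAS) holds. Take $Z$ from (c) with $B=D$, then $B_n,\xi_n$ from (a), and then $t_n\in(0,1]$ such that $\xi=\sum_nt_n\xi_n1_{B_n}\in L$. By (d) and (REG), $\xi\in\mathcal A$. But $E[Z\xi]\ge0$, contrary to (c).

Suppose that $\mathcal G$ is purely atomic. Take $Z$ from (c) for an atom $B\subseteq D$. This atom lies in one of the cells $B_n$ given by (a). So $E[Z\xi_n]\ge0$, again contrary to (c). ∎

### 6.2 Proof of Theorem 3

The idea is to index the strict tests by a binary tree. Each branch gives a density that performs the separation required by (EVQ), but no density controls more than finitely many branches.

**Step I: the space.** Let $\mathbb T$ be the set of finite binary words. We write $|s|$ for the length of $s$, and $s\prec\beta$ if $s$ is a prefix of $\beta\in\{0,1\}^{\mathbb N}$. Choose a $\mathcal G$-measurable $\theta:\Omega\to\{0,1\}^{\mathbb N}$ whose law on $\Omega_0$ has no atoms.

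Choose independent random variables $\tau,\nu,\kappa$, jointly independent of $\mathcal G$, with
$$P(\tau=s)>0\ \ (s\in\mathbb T),\qquad P(\nu=n)=2^{-n}\ \ (n\ge1),\qquad P(\kappa=k)=2^{-k-1}\ \ (k\ge0).$$
Then $E[\kappa]=E|\kappa-1|=1$. Put
$$C_{s,n,k}=\{\tau=s,\ \nu=n,\ \kappa=k\},\qquad z_s=\nu1_{\{\tau=s,\,\kappa=0\}},\qquad Z_\beta=\sum_{s\prec\beta}z_s\le\nu.$$

Let $L$ consist of all $X\in L^1$ such that

- (L1) $E[Z_\beta|X|]<\infty$ for every $\beta\in\{0,1\}^{\mathbb N}$;
- (L2) $X$ is bounded on $\{\kappa\ge1,\ |\tau|\ge m\}$ for some $m$.

This is an ideal containing $L^\infty$, and every $Z_\beta$ belongs to $L^c$.

**Step II: the map.** For $k\ge1$ let
$$f_{s,n,k}=1_{C_{s,n,k}}+(k-1)2^{-k}1_{C_{s,n,0}},$$
so that $0\le f_{s,n,k}\le1$. Define $\pi$ by Lemma 10, with
$$\mathcal T=\{1\}\cup\{1_{\{s\prec\theta\}}z_s\mid s\in\mathbb T\},\qquad\mathcal C=\mathcal T\cup\{1\pm f_{s,n,k}\mid s\in\mathbb T,\ n,k\ge1\}.$$

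For $\xi\in L$ write $x_{s,n,k}=\langle1_{C_{s,n,k}},\xi\rangle/P(C_{s,n,k})$. Since $P(C_{s,n,k})=2^{-k}P(C_{s,n,0})$,
$$\langle f_{s,n,k},\xi\rangle=P(C_{s,n,k})\big(x_{s,n,k}+(k-1)x_{s,n,0}\big).\tag{4}$$

**Step III: the level sets are evenly convex.** Let $B\in\mathcal G_+$, $B\subseteq\Omega_0$. Take $\beta$ in the support of the law of $\theta$ on $B$. In Lemma 10(a) use the functions $1$ and $1_{\{s\prec\theta\}}z_s$ for $s\prec\beta$. Their sum is at most $1+Z_\beta$, so it belongs to $L^c$.

Suppose that $\xi$ satisfies (3). On $B$ we have $\langle1,\xi\rangle=0$ and $\langle1\pm f_{s,n,k},\xi\rangle\le0$. By (4),
$$x_{s,n,k}=-(k-1)\,x_{s,n,0}\quad\text{on }B.$$
Let $m$ be given by (L2) for $\xi$. If $|s|\ge m$, the left side is bounded in $k$. Hence $x_{s,n,0}=0$ for every $n$, and $\langle z_s,\xi\rangle=0$ on $B$.

Let $B'$ be the part of $B$ where $\theta$ and $\beta$ share their first $m$ digits. It has positive probability. On $B'$, every prefix $s$ of $\theta$ with $|s|<m$ is a prefix of $\beta$, so $\langle z_s,\xi\rangle=0$ by (3). Thus $\langle f,\xi\rangle=0$ on $B'$ for all $f\in\mathcal T$. This contradicts $B\subseteq S(\xi)$, so Lemma 10(a) applies.

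**Step IV: a density controls only finitely many branches.** Fix $Z\in L^c_+$ and let
$$\mathbb U=\{s\in\mathbb T\mid Z\text{ is not essentially bounded on }\{\tau=s\}\}.$$
Every integrable random variable supported on $\{\tau=s,\ \kappa\ge1\}$ belongs to $L$, so $Z$ is bounded on that event. For $s\in\mathbb U$, it is therefore unbounded on $\{\tau=s,\ \kappa=0\}$.

Suppose that $\mathbb U$ contains pairwise incomparable words $s_1,s_2,\dots$ The events $E_j=\{\tau=s_j,\ \kappa=0,\ Z\ge2^j\}$ have positive probability. Put
$$X=\sum_j2^{-j}1_{E_j}/P(E_j).$$
Each $\beta$ extends at most one $s_j$, so $X$ satisfies (L1) and belongs to $L$. But $E[ZX]=\infty$. Hence $\mathbb U$ contains no infinite antichain.

It follows that only finitely many $\beta$ have all their prefixes in $\mathbb U$. Otherwise these $\beta$ would have an accumulation point $\beta^*$. We could then choose among them $\beta_j\ne\beta^*$ that first differ from $\beta^*$ at distinct places $n_j$. Their prefixes of length $n_j$ would form an infinite antichain in $\mathbb U$.

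Since the law of $\theta$ on $\Omega_0$ has no atoms, the events $\{s\prec\theta\}$ with $s\notin\mathbb U$ cover $\Omega_0$.

**Step V: the gap.** Fix $s\notin\mathbb U$ and put
$$v_n=\frac{(\kappa-1)1_{\{\tau=s,\,\nu=n\}}}{n\,P(C_{s,n,0})}\in L.$$
Direct computation gives $\langle z_s,v_n\rangle=-1$ and $\langle1,|v_n|\rangle=2/n$. Also, $v_n$ pairs to zero with $1$, with every $f_{s',n',k}$, and with every $z_{s'}$ for $s'\ne s$. Hence $\xi_n=2v_n-v_1$ satisfies $\{s\prec\theta\}\subseteq S(\xi_n)$.

Since $Z$ is bounded on $\{\tau=s\}$, we have $\langle Z,v_n\rangle\to0$. Therefore
$$\langle Z,\xi_1\rangle=\langle Z,v_1\rangle,\qquad\lim_n\langle Z,\xi_n\rangle=-\langle Z,v_1\rangle.$$
So almost surely $\langle Z,\xi_n\rangle\ge0$ for some $n$. Together with Step IV, this verifies Lemma 10(b). ∎

### 6.3 Proof of Theorem 4(i)

We need a closing-off argument of the kind familiar from [AL68].

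**Lemma 11.** *Let $\mathcal N\subseteq L^1$ be a closed convex cone. Every countably generated $\mathcal E_0\subseteq\mathcal F$ is contained in a countably generated $\mathcal H\subseteq\mathcal F$ such that $E[Z|\mathcal H]\in\mathcal N$ for all $Z\in\mathcal N$.*

**Proof.** Let
$$M=\{h\in L^\infty\mid|h|\le1,\ E[Zh]\le0\text{ for all }Z\in\mathcal N\}.$$
This set is weakly compact in $L^2$. By the bipolar theorem, it suffices to find $\mathcal H$ with $E[M|\mathcal H]\subseteq M$.

Given $\mathcal E_n$, choose a countable $M_n\subseteq M$ such that $E[M_n|\mathcal E_n]$ is $L^2$-dense in $E[M|\mathcal E_n]$. Put $\mathcal E_{n+1}=\mathcal E_n\vee\sigma(M_n)$ and $\mathcal H=\bigvee_n\mathcal E_n$.

For $h\in M$, pick $h_n\in M_n$ with $\|E[h-h_n|\mathcal E_n]\|_2\to0$. A weak cluster point $h'$ of $(h_n)$ belongs to $M$ and is $\mathcal H$-measurable. It satisfies $E[h'|\mathcal E_n]=E[h|\mathcal E_n]$ for every $n$. Thus $h'=E[h|\mathcal H]$. ∎

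Assume that (EVQ) holds and (REP) fails on $\mathcal S$, and use the notation of Lemma 9. The cone $\mathcal N$ is closed in $L^1$. We claim that for each countably generated $\mathcal H$ there are a partition $(B_n)$ of $D$ and $\xi_n\in\mathcal A$ such that
$$\langle Z,\xi_n\rangle=0\ \text{ on }B_n\qquad\text{for all }Z\in\mathcal N\cap L^1(\mathcal H).\tag{5}$$

Indeed, take a dense sequence $(Z_j)$ in $\mathcal N\cap L^1(\mathcal H)$, and apply Lemma 9(a) to $\sum_j2^{-j}Z_j/(1+\|Z_j\|_1)$. Every $\langle Z_j,\xi_n\rangle$ is nonpositive, so all of them vanish on $B_n$. Since $\xi_n$ is bounded, density gives (5).

If $\mathcal F$ is countably generated, take $\mathcal H=\mathcal F$. Then (5) contradicts Lemma 9(c) for any nonnull cell $B_n$.

Now assume (EG). Then $\mathcal G$ is countably generated. By Lemma 11 and transfinite recursion, choose increasing countably generated $\sigma$-algebras $\mathcal H_\alpha\supseteq\mathcal G$, $\alpha<\omega_1$, together with $B_{\alpha,n}$ and $\xi_{\alpha,n}$, such that:

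- $E[\mathcal N|\mathcal H_\alpha]\subseteq\mathcal N$;
- $(B_{\alpha,n})_n$ and $(\xi_{\alpha,n})_n$ satisfy (5) for $\mathcal H_\alpha$;
- every $\xi_{\alpha,n}$ is $\mathcal H_{\alpha+1}$-measurable.

By (EG), some $B\in\mathcal G_+$, $B\subseteq D$, meets only finitely many $B_{\alpha,n}$ for each $\alpha$. A finite pasting then gives an $\mathcal H_{\alpha+1}$-measurable $\xi_\alpha\in\mathcal A$ with
$$\langle Z',\xi_\alpha\rangle=0\ \text{ on }B\qquad\text{for all }Z'\in\mathcal N\cap L^1(\mathcal H_\alpha).$$

Take $Z$ from Lemma 9(c) for this $B$. The union $\mathcal H_*=\bigcup_{\alpha<\omega_1}\mathcal H_\alpha$ is a $\sigma$-algebra, and $Z'=E[Z|\mathcal H_*]$ is $\mathcal H_\alpha$-measurable for some $\alpha$. Thus $Z'=E[Z|\mathcal H_\alpha]\in\mathcal N$, and $Z'$ vanishes off $B$. Consequently
$$E[Z\xi_\alpha]=E[Z'\xi_\alpha]=0,$$
contrary to Lemma 9(c). ∎

### 6.4 Proof of Theorem 4(ii)

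The construction starts from the classical fact that the positive cone of $\ell^2(\omega_1)$ has no strictly positive continuous functional.

**Step I: the map.** Since (EG) fails, there are $\Omega_0\in\mathcal G_+$ and partitions $\Gamma_\alpha$ of $\Omega_0$, $\alpha<\omega_1$, such that every $B\in\mathcal G_+$ inside $\Omega_0$ meets infinitely many cells of some $\Gamma_\alpha$.

For each $\alpha$, choose a partition $(B_{\alpha,n})_n$ of $\Omega_0$ such that
$$\text{each }B_{\alpha,n}\text{ meets only finitely many cells of each }\Gamma_\gamma,\ \gamma\le\alpha.\tag{6}$$
This is the ordinary Egorov argument. Enumerate these countably many partitions, and from the $j$th keep finitely many cells that miss probability less than $\varepsilon2^{-j}$. Intersect the resulting unions, and exhaust $\Omega_0$ by letting $\varepsilon\downarrow0$.

Let $I=\omega_1\times\mathbb N$, and choose distinct numbers $r_i\in(0,1)$, $i\in I$. Let $g_i$, $i\in I$, be independent, and jointly independent of $\mathcal G$, with $g_i$ uniform on $\{-1,\,-r_i,\,1+r_i\}$. Then $E[g_i]=0$. Define $\pi$ by Lemma 10, with
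$$\mathcal C=\{f\in L^\infty_+\mid\langle f,g_i\rangle\le0\text{ for all }i\},\qquad\mathcal T=\{1\}\cup\{1_{B_i}(2-g_i)\mid i\in I\}.$$
Since $\langle2-g_i,g_j\rangle=-\delta_{ij}E[g_i^2]$, we have $\mathcal T\subseteq\mathcal C$ and $B_i\subseteq S(g_i)$.

**Step II: the gap.** Let $Z\in L^1_+$. Its conditional expectation given $\mathcal G\vee\sigma(g_i:i\in I)$ is measurable with respect to $\mathcal G$ and countably many of the $g_i$. Hence for some $\alpha$ we have $\langle Z,g_{\alpha,n}\rangle=0$ for every $n$. The events $B_{\alpha,n}$ cover $\Omega_0$, so Lemma 10(b) gives $H(0)=0$.

**Step III: (EVQ).** Let $B\in\mathcal G_+$, $B\subseteq\Omega_0$, and choose $\gamma$ such that $B$ meets infinitely many cells of $\Gamma_\gamma$. In Lemma 10(a) use the function $1$ and the functions $1_{B_{\alpha,n}}(2-g_{\alpha,n})$ with $\alpha<\gamma$. This family is countable and uniformly bounded, so summable coefficients $c_j$ will do.

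Suppose that a simple $\xi$ satisfies (3), and let $V$ be its finite set of values. For $i\in I$ put $\mathcal F_i=\mathcal G\vee\sigma(g_j:j\ne i)$ and
$$Y_i=E[\xi|\mathcal F_i],\qquad\lambda_i=\langle g_i,\xi\rangle/E[g_i^2],\qquad h_i=\xi-Y_i-\lambda_ig_i.$$
The variable $h_i$ is bounded, $E[h_i|\mathcal F_i]=0$, and $\langle h_i,g_j\rangle=0$ for every $j$. Thus $\|h_i\|_\infty+h_i\in\mathcal C$. As $\langle1,\xi\rangle=0$ on $B$, we obtain
$$\langle h_i,h_i\rangle=\langle h_i,\xi\rangle\le0\quad\text{on }B.$$
So $\xi=Y_i+\lambda_ig_i$ on $B$.

Since $g_i$ is independent of $(Y_i,\lambda_i,1_B)$, the three numbers
$$Y_i-\lambda_i,\qquad Y_i-r_i\lambda_i,\qquad Y_i+(1+r_i)\lambda_i$$
all belong to $V$, almost surely on $B$. If $B$ meets $\{\lambda_i>0\}$, then $(1+2r_i)/(1-r_i)$ is a ratio of two differences of elements of $V$. This ratio determines $i$. Hence $B$ meets $\{\lambda_i>0\}$ for only finitely many $i$.

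On $B$ we have $\langle1_{B_i}(2-g_i),\xi\rangle=-1_{B_i}\lambda_iE[g_i^2]$. The inclusion $B\subseteq S(\xi)$ therefore implies that finitely many events $B_i\cap\{\lambda_i>0\}$ cover $B$. By (3), those with $i=(\alpha,n)$ and $\alpha<\gamma$ do not meet $B$. So $B$ is covered by finitely many $B_{\alpha,n}$ with $\alpha\ge\gamma$. By (6), $B$ meets only finitely many cells of $\Gamma_\gamma$, a contradiction. Lemma 10(a) applies. ∎

### 6.5 Proof of Theorem 6

**Step I: (LOC) is sufficient.** We use the standard separation by a gauge. Suppose that $\pi$ satisfies (CFA) but not (REP), and use the notation of Lemma 9. For $h\in L$ define
$$\varphi(h)=\inf\{s\in\mathbb Q,\ s>0\mid\pi(X+\eta+h/s)<c\}\quad\text{on }D,$$
and $\varphi(h)=0$ off $D$.

The set of such $s$ is nonempty by (MON) and (CFA), and upward closed by (QCO). Again by (QCO), $\varphi:L\to L^0(\mathcal G)$ is sublinear. Moreover:

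- $\varphi(h)=0$ for $h\le0$, and $\varphi(1_Bh)=1_B\varphi(h)$ for $B\in\mathcal G$;
- $\varphi(h_n)\downarrow0$ whenever $h_n\downarrow0$;
- $\varphi(-\eta)\ge1$ on $D$;
- $\varphi(\xi-\eta)<1$ on $D\cap\{\pi(X+\xi)<c\}$.

For the last point, put $h=\xi-\eta$. For $s<1$ we have $X+\eta+h/s\le X+\xi+(1/s-1)h^+$, and (CFA) applies as $s\uparrow1$.

Since $L^0(\mathcal G)$ is Dedekind complete, the Hahn–Banach–Kantorovich theorem gives a linear $T\le\varphi$ with $T(-\eta)=\varphi(-\eta)$. By the first two points, $T$ is positive, commutes with multiplication by $1_B$ for $B\in\mathcal G$, and satisfies $Th_n\downarrow0$ when $h_n\downarrow0$.

Put $w=1/(1+T1)$, and write the density of the finite measure $F\mapsto E[w\,T1_F]$ as $wZ$. Then $Th=\langle Z,h\rangle$ for indicators, and hence for all $h\in L$ by monotone convergence. The last two points give
$$\langle Z,\xi\rangle\le\varphi(\xi-\eta)-\varphi(-\eta)<0\quad\text{on }D\cap\{\pi(X+\xi)<c\}.$$
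By (LOC), $Z1_B\in L^c$ for some $B\in\mathcal G_+$, $B\subseteq D$. This contradicts Lemma 9(a) for $Z1_B$.

**Step II: (LOC) is necessary.** Suppose that $Z$ and $D$ violate (LOC). Put
$$Z_0=\frac{1+Z}{E[1+Z|\mathcal G]},\qquad\pi(X)=\langle Z_0,X\rangle.$$
Then $Z_0$ is the density of a probability $Q_0\sim P$, and $\pi=E_{Q_0}[\,\cdot\,|\mathcal G]$ is a finite conditional map satisfying (CFA).

Fix $X$ and a density $W=dQ/dP\in L^c$, and put $a=E[W|\mathcal G]$. For bounded $h$, the bounded variables
$$1_{\{a=0\}}\qquad\text{and}\qquad1_{\{a\le m\}}\big(ah-\langle W,h\rangle\big)$$
pair to zero with $W$. Any real multiple of them can be added to $X$ without violating the constraint in (1).

Hence on $B=\{K(X,Q)>-\infty\}$ we have $a>0$ and $\langle aZ_0-W,h\rangle=0$ for every bounded $h$. So $W=aZ_0$ on $B$. The events
$$B_j=B\cap\{E[1+Z|\mathcal G]\le ja\}$$
increase to $B$, and $Z1_{B_j}\le jW$ belongs to $L^c$. Therefore $B\cap D$ is null. We have shown that
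$$H(X)=-\infty\quad\text{on }D\text{ for every }X\in L.\tag{7}$$

**Step III: two cases in which (LOC) holds.** Let $Z$ be as in (LOC). If $B$ is an atom of $\mathcal G$, then $Z1_B\in L^c$. This settles the purely atomic case.

If $L$ is a Banach ideal, the convex set $\{\langle Z,X\rangle\mid X\ge0,\ \|X\|\le1\}$ is bounded in probability. Otherwise there would be $\varepsilon>0$ and $X_n\ge0$ in the unit ball with $P(\langle Z,X_n\rangle>n2^n)\ge\varepsilon$. Then $\langle Z,\sum_n2^{-n}X_n\rangle$ would not be almost surely finite.

A convex subset of $L^0_+$ that is bounded in probability is bounded in $L^1$ under some equivalent probability [BS99, Lemma 2.3]. So $wZ\in L^c$ for some $\mathcal G$-measurable $w>0$. Take $B=D\cap\{w\ge\delta\}$ with $\delta>0$ small. ∎

### 6.6 Proof of Theorem 7

For $q\ge1$ apply Theorem 6. Let $q<1$. By (7), it suffices to violate (LOC) with $D=\Omega_0$. We use a conditional variant of the known fact that positive operators $\ell^q\to L^0$ need not map into a weighted $L^1$.

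Choose events $D_k\in\mathcal G$, $k\ge1$, inside $\Omega_0$, independent under $P(\,\cdot\,|\Omega_0)$, with $P(D_k|\Omega_0)=1/k$. Almost every point of $\Omega_0$ lies in infinitely many $D_k$. Choose disjoint events $A_k$, independent of $\mathcal G$, with $P(A_k)=k2^{-k-1}$. Put
$$E_k=D_k\cap A_k,\qquad t_k=P(E_k)=P(\Omega_0)2^{-k-1},\qquad m_k=k^{1/q-1},$$
$$Z=\sum_km_k\,t_k^{1/p-1}1_{E_k}.$$
Let $X^*$ be the decreasing rearrangement of $|X|$. Then $X\in L^{p,q}$ if and only if the sequence $b_k=t_k^{1/p}X^*(t_k)$ belongs to $\ell^q$.

**The conditional expectations are finite.** For $X\in L^{p,q}$,
$$y_k:=t_k^{1/p-1}E[|X|1_{E_k}]\le t_k^{1/p-1}\int_0^{t_k}X^*(u)\,du\le\sum_{j>k}2^{-(j-k)(1-1/p)}b_j.$$
Thus $(y_k)\in\ell^q$. The variable $R_k=m_kt_k^{1/p-1}\langle1_{E_k},|X|\rangle$ vanishes off $D_k$ and has mean $m_ky_k$. Hence
$$E[R_k\wedge1]\le\min\{1/k,\ m_ky_k\}\le k^{-(1-q)}(m_ky_k)^q=y_k^q.$$
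It follows that $\sum_k(R_k\wedge1)<\infty$, and so $\langle Z,|X|\rangle=\sum_kR_k<\infty$ almost surely.

**No localization of $Z$ belongs to $L^c$.** For a nonnegative $(x_k)\in\ell^q$, put $X=\sum_kx_kt_k^{-1/p}1_{E_k}$. Since $\sum_{j>k}t_j=t_k$, we have
$$b_k\le\sum_{j\le k}2^{-(k-j)/p}x_j,$$
so $X\in L^{p,q}$. For $B\in\mathcal G$ with $B\subseteq\Omega_0$,
$$E[Z1_BX]=\frac1{P(\Omega_0)}\sum_kx_k\,k^{1/q}P(B\cap D_k).$$
If $Z1_B\in L^c$, this sum is finite for every such $(x_k)$, so the sequence $k^{1/q}P(B\cap D_k)$ is bounded. Since $q<1$, we get $\sum_kP(B\cap D_k)<\infty$. By the Borel–Cantelli lemma, almost every point of $B$ lies in only finitely many $D_k$. Hence $P(B)=0$. ∎

## 7 On the approximation by finite partitions

For a finite partition $\Gamma$ into nonnull cells, let $\pi^\Gamma=\sum_{B\in\Gamma}\pi_B1_B$. Let $H^\Gamma$ be the right side of (1) with $\pi^\Gamma$ in place of $\pi$. The proof outlined in [FM10] first establishes $H^\Gamma=\pi^\Gamma$ and ends by showing that $\inf_\Gamma H^\Gamma=H$.

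The first identity needs only (EVQ). Let $B\in\Gamma$ and $c<\pi_B(X)$. If $\{\pi_B\le c\}$ is nonempty, a functional separating it from $X$ is nonzero, and positive by (MON), so it defines some $Q$. Every $\xi$ that is feasible for this $Q$ has $\pi_B(\xi)>c$. If the level set is empty, any $Q$ has this property. Hence $H^\Gamma(X)\ge c$ on $B$, and the identity follows.

For the maps of Theorems 3 and 4(ii) we therefore have
$$\operatorname*{ess\,inf}_\Gamma H^\Gamma(0)=1\qquad\text{and}\qquad H(0)=0\qquad\text{on }\Omega_0.$$
Every finite approximation has its exact dual representation, and the limit does not. The final exchange of infimum and supremum thus needs an additional hypothesis, such as lower semicontinuity of $\pi$, property (PAS) of $L$, or, for simple random variables, property (EG) of $\mathcal G$.

## References

[AL68] D. Amir, J. Lindenstrauss, The structure of weakly compact sets in Banach spaces, *Ann. of Math.* 88 (1968).

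[BS99] W. Brannath, W. Schachermayer, A bipolar theorem for $L^0_+(\Omega,\mathcal F,P)$, *Séminaire de Probabilités XXXIII*, Springer, 1999.

[CM11a] S. Cerreia-Vioglio, F. Maccheroni, M. Marinacci, L. Montrucchio, Complete monotone quasiconcave duality, *Math. Oper. Res.* 36 (2011).

[CM11b] S. Cerreia-Vioglio, F. Maccheroni, M. Marinacci, L. Montrucchio, Risk measures: rationality and diversification, *Math. Finance* 21 (2011).

[Fe52] W. Fenchel, A remark on convex sets and polarity, *Comm. Sém. Math. Univ. Lund*, supplementary volume (1952).

[FKV09] D. Filipović, M. Kupper, N. Vogelpoth, Separation and duality in locally $L^0$-convex modules, *J. Funct. Anal.* 256 (2009).

[Fr08] D. H. Fremlin, *Measure Theory, Vol. 5: Set-theoretic Measure Theory*, Torres Fremlin, 2008.

[FM10] M. Frittelli, M. Maggis, *Dual Representation of Quasiconvex Conditional Maps. Quasiconvex Dynamic Risk Measures*, talk at the VI World Congress of the Bachelier Finance Society, Toronto, 2010.

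[FM11] M. Frittelli, M. Maggis, Dual representation of quasi-convex conditional maps, *SIAM J. Financial Math.* 2 (2011); arXiv:1001.3644.

[FM14a] M. Frittelli, M. Maggis, Conditionally evenly convex sets and evenly quasi-convex maps, *J. Math. Anal. Appl.* 413 (2014); arXiv:1209.0956.

[FM14b] M. Frittelli, M. Maggis, Complete duality for quasiconvex dynamic risk measures on modules of the $L^p$-type, *Stat. Risk Model.* 31 (2014); arXiv:1201.1788.

[GLX19] N. Gao, D. H. Leung, F. Xanthos, Closedness of convex sets in Orlicz spaces with applications to dual representation of risk measures, *Studia Math.* 249 (2019); arXiv:1610.08806.

[MS70] D. A. Martin, R. M. Solovay, Internal Cohen extensions, *Ann. Math. Logic* 2 (1970).

[PV90] J.-P. Penot, M. Volle, On quasi-convex duality, *Math. Oper. Res.* 15 (1990).

[Vo98] M. Volle, Duality for the level sum of quasiconvex functions and applications, *ESAIM Control Optim. Calc. Var.* 3 (1998).
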